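# A short proof of the superquadratic convergence of a second-order method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorems of Argyros and Hilout for the second-degree Taylor method applied to $0\in f(x)+G(x)$ in Banach spaces. The map $G$ has closed graph, the second derivative of $f$ satisfies an $\omega$-type condition with exponent $\theta\in[0,1]$, and the inverse of the second-order model at the solution is Aubin continuous. From each starting point near the solution, we obtain a sequence of iterates converging with order at least $2+\theta$, for every error constant admitted by the original theorems. The proof uses the mean value inequality and one geometric series. It invokes no fixed point theorem and no stability theorem for metric regularity.

**AMS (MOS) Subject Classification Codes:** 47H04, 65K10, 49J53

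**Key Words:** Generalized equations, Banach space, superquadratic method, $\omega$-condition, Aubin continuity, Taylor remainder.

## 1. Introduction

Nonlinear systems, variational inequalities and optimality conditions can all be written as generalized equations [12],

$$0\in f(x)+G(x). \tag{1.1}$$

In what follows, $X$ and $Y$ are Banach spaces, $f:X\to Y$ is twice Fréchet differentiable, and the graph $\operatorname{gph}G$ of $G:X\to 2^Y$ is closed. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$. A solution $x^*$ of (1.1) is approximated by the iteration

$$0\in A(x_{k+1},x_k)+G(x_{k+1}), \tag{1.2}$$

where

$$A(x,u)=f(u)+\nabla f(u)(x-u)+\tfrac12\nabla^2f(u)(x-u)^2. \tag{1.3}$$

Assuming that $[A(\cdot,x^*)+G(\cdot)]^{-1}$ is Aubin continuous, Geoffroy, Hilout and Piétrus [6] obtained cubic convergence when $\nabla^2f$ is Lipschitz. The Hölder case is due to Geoffroy and Piétrus [7], and the center-Hölder case to Argyros [1]. Argyros and Hilout [2] then considered, on a neighborhood $V$ of $x^*$, the condition

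$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\sigma(\|x-y\|)\,\|x-y\|^\theta,\qquad x,y\in V, \tag{1.4}$$

and its center version

$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\sigma(\|x-x^*\|)\,\|x-x^*\|^\theta,\qquad x\in V. \tag{1.5}$$

Here $\sigma:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing, $\theta\in[0,1]$, and $0^0=1$. Their two main results assume (1.4). Theorem 5 of [2] is the case $\theta=0$, with $\sigma$ denoted by $\omega$, and Theorem 6 is the case $0<\theta\le1$.

The proof in [2] applies the Dontchev–Hager fixed point theorem [4] to an auxiliary set-valued map. One hypothesis of that theorem is checked with Taylor's formula. The other takes a long term-by-term expansion of a difference of quadratic models, together with a Lipschitz assumption on $\nabla f$. For related methods, one can instead obtain the next iterate from a stability theorem for metric regularity, as in [5, 14]. The work then lies in that theorem and in checking its hypotheses.

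Our proof starts from the fact that the difference of two Taylor models is also the difference of their remainders. We bound a remainder by applying the mean value inequality twice. The first application gives the contraction estimate, and the second gives the order and the error constant. The long expansion and the assumption on $\nabla f$ are therefore not needed, and both theorems of [2] are proved at once. The next iterate is constructed directly from the definition of Aubin continuity.

The ingredients are classical, and our contribution is the shorter argument. The successive approximation below is that of Lyusternik [11] and Graves [9], which also underlies [4]. Klatte and Kummer [10] use successive approximation in a general analysis of Newton-type methods. Requiring the difference of two models to have a small Lipschitz constant is the idea behind Robinson's point-based approximations [13]; see [8] for generalized equations. The splitting into two remainders is implicit in [2, (3.9)], where it bounds the size of this difference. Here we also differentiate it.

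Section 2 contains the remainder estimate and the assumptions. Section 3 proves the convergence theorem and ends with remarks on condition (1.5) and on completeness.

## 2. Background and assumptions

We use two facts from differential calculus. The first is that second Fréchet derivatives are symmetric [3, (8.12.2)]. The second is the mean value inequality [3, (8.5.1)]: if $\varphi$ is a differentiable map from $[0,1]$ to a Banach space and $c,\alpha\ge0$, then

$$\|\varphi'(t)\|\le c\,t^\alpha\ \text{ on }[0,1]\quad\Longrightarrow\quad\|\varphi(1)-\varphi(0)\|\le\frac{c}{1+\alpha}. \tag{2.1}$$

Continuity of $\varphi'$ is not required.

Denote the Taylor remainder at $u$ by $R_u:=f-A(\cdot,u)$.

**Lemma 1.** *Suppose that (1.4) holds and $\mathbb B_\delta(x^*)\subset V$, and put $s=\sigma(2\delta)$. Then, for $u,x\in\mathbb B_\delta(x^*)$,*

$$\|\nabla R_u(x)\|\le\frac{s\,\|x-u\|^{1+\theta}}{1+\theta},\qquad \|R_u(x)\|\le\frac{s\,\|x-u\|^{2+\theta}}{(1+\theta)(2+\theta)}.$$

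**Proof.** We have $R_u(u)=0$, $\nabla R_u(u)=0$ and $\nabla^2R_u=\nabla^2f-\nabla^2f(u)$. With $h=x-u$, condition (1.4) gives $\|\nabla^2R_u(u+th)\|\le s\,t^\theta\|h\|^\theta$ for $t\in[0,1]$. Applying (2.1) to $t\mapsto\nabla R_u(u+th)$ proves the first bound. Using that bound along the segment, we apply (2.1) to $t\mapsto R_u(u+th)$ and obtain the second. ∎

Let $x^*$ solve (1.1), and set

$$Q:=A(\cdot,x^*)+G(\cdot).$$

Then $0\in Q(x^*)$. The graph of $Q$ is closed, because $\operatorname{gph}G$ is closed and $A(\cdot,x^*)$ is continuous. Our assumptions are as follows.

- $(\mathcal H1)$ Condition (1.4) holds on a neighborhood $V$ of $x^*$, for some $\theta\in[0,1]$.
- $(\mathcal H2)$ The map $Q^{-1}$ is Aubin continuous at $(0,x^*)$ with positive constants $M,a,b$. That is, whenever $z\in\mathbb B_a(x^*)$, $y,y'\in\mathbb B_b(0)$ and $y\in Q(z)$, there is $z'$ with $y'\in Q(z')$ and $\|z'-z\|\le M\|y'-y\|$.

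Aubin continuity is sometimes stated with $\operatorname{dist}(z,Q^{-1}(y'))\le M\|y'-y\|$ instead. That version gives $(\mathcal H2)$ for every constant larger than $M$. Since the inequality imposed on $C$ below is strict, our results hold under either definition.

## 3. Convergence analysis

**Theorem 2.** *Let $x^*$ solve (1.1), assume $(\mathcal H1)$ and $(\mathcal H2)$, and let*

$$C>\beta_0:=\frac{M\sigma(0)}{(1+\theta)(2+\theta)}.$$

*There is $\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ is the initial point of a sequence $(x_k)$ in $\mathbb B_\delta(x^*)$ which satisfies (1.2), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le C\,\|x_k-x^*\|^{2+\theta},\qquad k\ge0. \tag{3.1}$$

Since $\sigma$ is nondecreasing,

$$\beta_0=M\int_0^1t^\theta(1-t)\,\sigma(0)\,dt\le M\int_0^1t^\theta(1-t)\,\sigma(ta)\,dt. \tag{3.2}$$

The right-hand side is the threshold $\beta$ of [2, Theorem 5] when $\theta=0$, and the threshold $\beta'$ of [2, Theorem 6] when $0<\theta\le1$. Thus Theorem 2 contains both results. It follows by repeating a single step.

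**Proposition 3.** *Under the assumptions of Theorem 2, there is $\delta>0$ with $C\delta^{1+\theta}<1$ such that, for every $u\in\mathbb B_\delta(x^*)$, some $z\in X$ satisfies*

$$0\in A(z,u)+G(z),\qquad \|z-x^*\|\le C\|u-x^*\|^{2+\theta}.$$

**Proof of Proposition 3.** Put $s=\sigma(2\delta)$ and $q=5Ms\,\delta^{1+\theta}$. As $\delta\to0$, we have $s\to\sigma(0)$ and $q\to0$. We can therefore fix $\delta>0$ such that $\mathbb B_\delta(x^*)\subset V$ and

$$\delta\le\min\{a,Mb\},\qquad C\delta^{1+\theta}<1,\qquad \frac{Ms}{(1+\theta)(2+\theta)}<(1-q)\,C.$$

In particular, $q<1$. Given $u\in\mathbb B_\delta(x^*)$, set

$$r:=C\|u-x^*\|^{2+\theta}\le\delta,\qquad Z:=A(\cdot,x^*)-A(\cdot,u)=R_u-R_{x^*}.$$

The inclusion to be solved is equivalent to $Z(z)\in Q(z)$.

On $\mathbb B_\delta(x^*)$, the first bound of Lemma 1 gives $\|\nabla Z\|\le s(2\delta)^{1+\theta}+s\delta^{1+\theta}\le q/M$. Hence

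$$M\|Z(x)-Z(x')\|\le q\|x-x'\|,\qquad x,x'\in\mathbb B_\delta(x^*). \tag{3.3}$$

The second bound gives

$$M\|Z(x^*)\|=M\|R_u(x^*)\|\le(1-q)\,r. \tag{3.4}$$

Starting from $(z_0,y_0)=(x^*,0)$, we construct points $(z_n,y_n)\in\operatorname{gph}Q$ with

$$y_{n+1}=Z(z_n),\qquad \|z_{n+1}-z_n\|\le M\|y_{n+1}-y_n\|\le(q^n-q^{n+1})\,r. \tag{3.5}$$

Suppose that the points with indices $0,\dots,n$ have been found, and put $y_{n+1}=Z(z_n)$. By telescoping, $z_0,\dots,z_n\in\mathbb B_r(x^*)\subset\mathbb B_\delta(x^*)$. The last inequality in (3.5) is (3.4) if $n=0$. If $n\ge1$, it follows from (3.3):

$$M\|y_{n+1}-y_n\|=M\|Z(z_n)-Z(z_{n-1})\|\le q\|z_n-z_{n-1}\|\le(q^n-q^{n+1})\,r.$$

Telescoping again shows that $\|y_n\|$ and $\|y_{n+1}\|$ are at most $r/M\le b$. Since also $z_n\in\mathbb B_a(x^*)$, assumption $(\mathcal H2)$ supplies the required $z_{n+1}$.

By (3.5), the sequence $(z_n)$ is Cauchy. Its limit $z$ lies in $\mathbb B_r(x^*)$, and $y_{n+1}=Z(z_n)\to Z(z)$. As $\operatorname{gph}Q$ is closed, $Z(z)\in Q(z)$. ∎

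**Proof of Theorem 2.** Take $\delta$ from Proposition 3. Given $x_k\in\mathbb B_\delta(x^*)$, apply the proposition with $u=x_k$ and put $x_{k+1}=z$. Then (1.2) and (3.1) hold, and

$$\|x_{k+1}-x^*\|\le C\delta^{1+\theta}\|x_k-x^*\|.$$

Since $C\delta^{1+\theta}<1$, the sequence stays in $\mathbb B_\delta(x^*)$ and converges to $x^*$. ∎

This completes the proof of the main results of [2]. The remarks below are supplements to it.

**Remark 4.** Remark 9 of [2] states without proof that the center condition (1.5) suffices. We show that, with (1.5) in place of (1.4), the conclusion of Theorem 2 holds for every $C>\kappa M\sigma(0)$, where

$$\kappa=\frac12\ \text{ if }\theta=0,\qquad \kappa=\frac12+\frac1{2+\theta}\ \text{ if }0<\theta\le1.$$

For $\theta=0$, the threshold is therefore unchanged.

Condition (1.4) was used only to obtain (3.3) and (3.4), so it is enough to recover these for small $\delta$. Translate so that $x^*=0$, and put $g=R_0$. On $\mathbb B_\delta(0)$, condition (1.5) gives $\|\nabla^2R_u\|\le2s\delta^\theta$ and $\|\nabla^2g\|\le s\delta^\theta$. By (2.1), $\|\nabla Z\|\le4s\delta^{1+\theta}+s\delta^{1+\theta}$, which proves (3.3).

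Since $f-g$ is a polynomial of degree at most two, $f$ and $g$ have the same remainder at $u$. Thus

$$R_u(0)=\big[\nabla g(u)u-g(u)\big]-\tfrac12\nabla^2g(u)u^2. \tag{3.6}$$

The last term has norm at most $\frac12\sigma(\|u\|)\|u\|^{2+\theta}$. The bracket is estimated as follows.

- If $\theta=0$, then $\nabla g(0)=0$ and $\nabla^2g(0)=0$ give $\nabla g(u)=o(\|u\|)$. Hence $g(u)=o(\|u\|^2)$ by (2.1), and the bracket is $o(\|u\|^2)$.
- If $\theta>0$, apply (2.1) to $t\mapsto t\nabla g(tu)u-g(tu)$, whose derivative is $t\nabla^2g(tu)u^2$. The bracket has norm at most $\sigma(\|u\|)\|u\|^{2+\theta}/(2+\theta)$.

In both cases, $\|R_u(0)\|\le(\kappa\sigma(0)+o(1))\|u\|^{2+\theta}$ as $u\to0$. This proves (3.4) for small $\delta$.

**Remark 5.** For $\theta>0$, some increase of the threshold (3.2) is necessary under (1.5). Take $X=Y=\mathbb R$, $G\equiv\{0\}$, $x^*=0$ and $f(x)=x+g(x)$, where

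$$g(0)=g'(0)=g''(0)=0,\qquad g''(x)=|x|^\theta\cos(1/x)\quad(x\ne0).$$

Then $Q(x)=\{x\}$, $M=1$, and (1.5) holds with $\sigma\equiv1$. Integration by parts gives $g'(u)=O(u^{2+\theta})$ as $u\downarrow0$, so $g(u)=O(u^{3+\theta})$. Along $u=1/(2\pi n)$, formula (3.6) yields $|Z(0)|=(\frac12+o(1))u^{2+\theta}$.

Any next iterate $z$ with $|z|\le Cu^{2+\theta}$ satisfies $z=Z(z)$. By (3.3) with $\delta=u$ and $n$ large, $|Z(0)|\le(1+o(1))|z|$. Hence $C\ge\frac12$, whereas the threshold (3.2) equals $\frac1{(1+\theta)(2+\theta)}<\frac12$.

**Remark 6.** Some use of completeness, such as the limit in Proposition 3, is unavoidable. Let $X=Y$ be the incomplete space of real polynomials with the supremum norm on $[0,1]$, and take $f(x)=x+x^3$, $G\equiv\{0\}$ and $x^*=0$. Then $(\mathcal H1)$ and $(\mathcal H2)$ hold with $\theta=1$, $\sigma\equiv6$ and $M=1$. A step from $u$ requires $3uz^2+(1-3u^2)z+u^3=0$, which implies

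$$(6uz+1-3u^2)^2=1-6u^2-3u^4.$$

For $u(t)=\varepsilon t$ with $\varepsilon\ne0$, the right-hand side has a negative leading coefficient. No real polynomial $z$ can satisfy this identity, however small $\varepsilon$ is.
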